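\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tv}{\mathbf{TV}}
\newcommand{\adv}{\mathbf{Adv}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nrm}[1]{\lVert #1\rVert_2}

\title{\textbf{Optimal Membership Inference Bounds for Sampled Gaussian Mechanisms from One Extra Coordinate}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A membership inference attack tries to tell whether a particular record was used to train a model. For an adaptive composition of sampled Gaussian mechanisms, such as DP-SGD, Mahloujifar, Sablayrolles, Cormode and Jha showed that the worst-case advantage of such an attack is the total variation distance between a Gaussian and a mixture of Gaussians. In this paper, we prove their theorem by computing a single likelihood ratio. Once every step is given one extra coordinate, the distribution of this ratio no longer depends on the mechanism. The proof needs no monotonicity lemma, hybrid argument, composition theorem or simulator, and its only estimate is $xf\le\max(x,0)$ for $f\in[0,1]$. It allows arbitrary queries of bounded sensitivity and parameters that vary from step to step.
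\end{abstract}

\section{Introduction}

Machine learning models are often trained on sensitive records, and a trained model can betray which records it has seen \citep{shokri2017}. The usual provable defense is DP-SGD \citep{abadi2016}, which repeatedly draws a random batch and releases a noisy sum of clipped gradients. Its guarantee is normally reported as a pair $(\epsilon,\delta)$, but a bound on membership inference derived from one such pair can be very loose.

\citet{mahloujifar2022} identified the optimal bound. They showed that no adaptive sequence of sampled Gaussian mechanisms is easier to attack than the one that reports, at each step, a noisy indicator of whether the target was sampled. The difficulty is that in a general mechanism the target shifts the output by a vector whose direction and length both depend on the past. Earlier proofs deal with this by exchanging the steps for worst-case steps one at a time, or by building a simulator that produces the real outputs from the worst-case ones (Section~\ref{sec:earlier}). This leads to the question behind this work:

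\begin{quote}
\begin{center}
\textit{Can the optimal bound be read off directly from the likelihood ratio of the mechanism itself?}
\end{center}
\end{quote}

\paragraph{Our contributions:} We show that it can. The theorem is known, and what we contribute is the proof.
\begin{itemize}
\item \textbf{A direct proof of the optimal bound.} We append a coordinate to the target's shift so that its length is exactly the sensitivity. The likelihood ratio is then a fixed function of the components of the noise along the shifts. In the absence of the target these components are independent Gaussians, however the directions were chosen. This proves the bound for all steps at once (Theorem~\ref{thm:main}).
\item \textbf{Consequences of the same calculation.} The calculation exhibits a large class of mechanisms that attain the bound, and it controls the whole trade-off between true and false positives. With one rearrangement inequality it also gives the tight bound for replacement of a record (Appendix~\ref{sec:replace}).
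\end{itemize}

\section{Background}

This section fixes the model and describes the proofs that precede ours.

\subsection{Total variation and Gaussian densities}

\paragraph{Total variation distance.} Write $x_+=\max(x,0)$. For distributions $P$ and $Q$ with densities $p_P$ and $p_Q$,
\[
\tv(P,Q)=\sup_{0\le f\le1}\big(\E_Q f-\E_P f\big)=\int (p_Q-p_P)_+ .
\]

\paragraph{Gaussian densities.} Let $g_\sigma$ be the density of $\cN(0,\sigma^2I)$, in any dimension. The component of this Gaussian along a fixed unit vector has distribution $\cN(0,\sigma^2)$. Also, expanding $\nrm{y-v}^2$ gives
\begin{equation}\label{eq:shift}
g_\sigma(y-v)=g_\sigma(y)\exp\Big(\frac{2\langle v,y\rangle-\nrm{v}^2}{2\sigma^2}\Big).
\end{equation}
The main proof uses no other facts about Gaussians.

\subsection{Sampled Gaussian mechanisms}

Fix sensitivities $r_t>0$, noise levels $\sigma_t>0$ and sampling rates $q_t\in[0,1]$ for $t=1,\dots,T$. An \emph{adaptive composition of sampled Gaussian mechanisms} maps a finite dataset to a \emph{transcript} $s=(s_1,\dots,s_T)$. Step $t$ forms a batch $S$ by keeping each record independently with probability $q_t$, and outputs
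\[
s_t=\phi_t(s_{<t},S)+\cN(0,\sigma_t^2I_{d_t}).
\]
The batch and the noise are drawn afresh at each step. The query $\phi_t$ is any measurable function with values in $\R^{d_t}$ such that
\[
\nrm{\phi_t(s_{<t},S\cup\{z\})-\phi_t(s_{<t},S)}\le r_t
\qquad\text{for all } s_{<t},\ S,\ z.
\]
In DP-SGD, $\phi_t$ is a sum of clipped gradients, but we do not assume that it is a sum.

\subsection{Earlier proofs}\label{sec:earlier}

\paragraph{Exchanging one step at a time.} \citet{mahloujifar2022} introduce a weighted total variation distance. They differentiate error functions to show that it grows with the distance between two Gaussian means, and they derive its behavior under sampling. They then run a hybrid argument that repeatedly replaces the last step and moves it to the front. \citet[Lemma~4.5]{choquette2024}, who treat more general mixtures, write the divergence as an expectation involving the likelihood ratio, as we do. They then pass to shifts of full length by a monotonicity lemma, and exchange the steps from last to first by a second lemma.

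\paragraph{General composition theorems.} The bound also follows from the theory of trade-off functions \citep{dong2022} or of dominating pairs \citep{zhu2022}. One combines the exact analysis of a single Gaussian mechanism \citep{balle2018} with theorems on adaptive composition and on sampling \citep[Theorems~10 and~11]{zhu2022}. The work then lies in the proofs of these three results.

\paragraph{Simulation.} The simplest earlier argument we know is that of \citet[Theorem~3.1]{chua2025}. It is stated for balls-and-bins sampling, but it carries over to our setting. With $r_t=1$, one fixes the batches of the other records by joint convexity. A simulator then multiplies the $t$th worst-case output by the target's shift $v_t$, and adds the contribution of the other records and noise of covariance $\sigma_t^2(I-v_tv_t^\top)$. One checks that the result has the right distribution without the target, checks this again with the target, and concludes by post-processing. \citet{smith2022} use the same completion of the covariance in a setting without sampling. Remark~\ref{rem:compare} compares this argument with ours.

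\paragraph{Ideas we borrow.} Equation~\eqref{eq:shift} is the standard calculation of the Gaussian privacy loss \citep[see, e.g.,][]{balle2018}, and multiplying it along an adaptive process is the discrete form of the Cameron--Martin--Girsanov formula. Equalizing norms by an extra coordinate is a familiar device, used for example in inner product search \citep{neyshabur2015}. Our observation is that these two devices together already prove the theorem.

\section{Membership inference as a test on the transcript}

We use the security game of \citet{mahloujifar2022}, in which a record is added or removed.
\begin{enumerate}
\item The adversary names a dataset $D$ and an additional record $z'$, the \emph{target}.
\item The challenger tosses a fair coin $b$, and runs the mechanism on $D$ if $b=0$ and on $D\cup\{z'\}$ if $b=1$.
\item The adversary receives a model computed from the transcript, possibly the transcript itself, and answers with a bit $b'$.
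\end{enumerate}
Our bound will not depend on $D$, $z'$ or the queries. We may therefore fix them, together with any data-independent randomness such as the initial model. Let $X$ and $Y$ be the distributions of the transcript for $b=0$ and $b=1$, and let $\E_0$ and $\E_1$ denote expectations in these two cases. If $f(s)\in[0,1]$ is the probability that $b'=1$ when the transcript is $s$, then the advantage is
\[
\adv=2\Pr[b'=b]-1=\E_1f(s)-\E_0f(s).
\]
Its supremum over all $f$ is $\tv(X,Y)$.

\section{Membership Inference Bounds from One Likelihood Ratio}

We first write the claimed bound as an expectation, and then show that every mechanism leads to this same expectation.

\subsection{Warm up: Without adaptivity}

Take $D=\emptyset$ and the counting queries $\phi_t(s_{<t},S)=r_t|S|$. The transcript has distribution $P$ if $b=0$ and $Q$ if $b=1$, where
\[
P=\bigotimes_{t=1}^T\cN(0,\sigma_t^2),\qquad
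Q=\bigotimes_{t=1}^T\Big((1-q_t)\,\cN(0,\sigma_t^2)+q_t\,\cN(r_t,\sigma_t^2)\Big).
\]
By \eqref{eq:shift}, the density of $Q$ divided by that of $P$ is
\[
\Lambda(w)=\prod_{t=1}^T\ell_t(w_t),\qquad
\ell_t(x)=1-q_t+q_t\exp\Big(\frac{2r_tx-r_t^2}{2\sigma_t^2}\Big),
\]
and therefore
\begin{equation}\label{eq:ref}
\tv(P,Q)=\E_P(\Lambda-1)_+ .
\end{equation}

\subsection{With adaptivity}

For constant parameters, the next statement is Theorem~6 of \citet{mahloujifar2022}. The version with varying noise levels and sampling rates is announced in their introduction.

\begin{theorem}[Adaptive composition of sampled Gaussian mechanisms]\label{thm:main}
For every adaptive composition of sampled Gaussian mechanisms with parameters $(r_t,\sigma_t,q_t)_{t\le T}$, and every adversary,
\[
\adv\le\tv(X,Y)\le\tv(P,Q).
\]
The bound is optimal, since $(X,Y)=(P,Q)$ for the counting queries with $D=\emptyset$.
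\end{theorem}

\begin{proof}
Let $S_t$ be the part of the $t$th batch that lies in $D$. Its distribution $\pi_t$ depends neither on $b$ nor on the past. Put
\[
u_t=\phi_t(s_{<t},S_t),\qquad v_t=\phi_t(s_{<t},S_t\cup\{z'\})-u_t .
\]
Step $t$ outputs $u_t$ plus noise, shifted by $v_t$ with probability $bq_t$. Carry out this step in one more dimension, using the vectors
\[
\bar u_t=(u_t,\,0),\qquad \bar v_t=\Big(v_t,\,\sqrt{r_t^2-\nrm{v_t}^2}\Big),
\]
and call the output $\bar s_t$. The queries and the adversary ignore the new coordinate, so the game is unchanged, but now $\nrm{\bar v_t}=r_t$. Define
\[
W_t=\langle \bar v_t/r_t,\ \bar s_t-\bar u_t\rangle .
\]
If $b=0$, then $W_t$ is the component of fresh noise along a unit vector chosen before that noise. It is thus $\cN(0,\sigma_t^2)$ conditionally on the earlier steps, and so $W=(W_1,\dots,W_T)\sim P$.

The run $\omega=(S_1,\bar s_1,\dots,S_T,\bar s_T)$ has density
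\[
p_b(\omega)=\prod_{t=1}^T\pi_t(S_t)\Big((1-bq_t)\,g_{\sigma_t}(\bar s_t-\bar u_t)+bq_t\,g_{\sigma_t}(\bar s_t-\bar u_t-\bar v_t)\Big),
\]
so $p_1=\Lambda(W)\,p_0$ by \eqref{eq:shift}. Hence, for every $f$ with values in $[0,1]$,
\begin{equation}\label{eq:main}
\E_1f(s)-\E_0f(s)=\E_0\big[(\Lambda(W)-1)\,f(s)\big]\le\E_0(\Lambda(W)-1)_+=\tv(P,Q),
\end{equation}
where the last equality uses $W\sim P$ and \eqref{eq:ref}.
\end{proof}

\begin{remark}[Comparison with simulation]\label{rem:compare}
The argument of \citet{chua2025} is also short, and our saving over it is smaller than over the other proofs. Our extra coordinate absorbs the unused sensitivity, as their noise of covariance $\sigma_t^2(I-v_tv_t^\top)$ does. We do not, however, construct a map from worst-case outputs to transcripts and verify it under both hypotheses. We identify the distribution of one scalar per step, and only for $b=0$, where the target plays no part in the run. All noise stays isotropic, and joint convexity and post-processing give way to the pointwise inequality in \eqref{eq:main}. In exchange, we write down a density and obtain no explicit simulator.
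\end{remark}

\begin{remark}[Without sampling]
Let every $q_t=1$ and put $\mu^2=\sum_t r_t^2/\sigma_t^2$. Under $P$, the sum $\log\Lambda$ has distribution $\cN(-\mu^2/2,\mu^2)$, so \eqref{eq:ref} depends only on $\mu$. It therefore equals the one-step value $\tv(\cN(0,1),\cN(\mu,1))$. For constant $r$ and $\sigma$, this is the advantage against a single Gaussian mechanism of sensitivity $\sqrt T\,r$, which gives Theorem~5 of \citet{mahloujifar2022}.
\end{remark}

\begin{remark}[Other mechanisms that attain the bound]
If the transcript determines $W$, then the test $f=\mathbf 1\{\Lambda(W)>1\}$ makes \eqref{eq:main} an equality. This happens whenever $\nrm{v_t}=r_t$ throughout and either $D=\emptyset$ or every $q_t=1$. In these cases the transcript of DP-SGD attains the bound for any loss that causes the target's gradient to be clipped at every step.
\end{remark}

\begin{remark}[True and false positives]
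For every $a\ge0$, the identity $p_1=\Lambda(W)p_0$ gives, exactly as in \eqref{eq:main},
\[
\E_1f-a\,\E_0f\le\E_P(\Lambda-a)_+,\qquad
\E_0f-a\,\E_1f\le\E_P(1-a\Lambda)_+ .
\]
This is domination in the sense of \citet{zhu2022}, in both directions. Taking $a=e^\epsilon$ gives the optimal $(\epsilon,\delta)$ guarantee.
\end{remark}

\subsection{Numerical computation}

The Monte Carlo method of \citet{mahloujifar2022} can be read off from the same formula. Since $\E_P\Lambda=1$, equation~\eqref{eq:ref} is equivalent to
\[
\tv(P,Q)=\E_P(1-\Lambda)_+ .
\]
The integrand lies in $[0,1]$, and one sample of it takes $O(T)$ operations in any dimension. The mean of $m$ independent samples is an unbiased estimate with standard deviation at most $1/(2\sqrt m)$.

\section{Conclusion}

We proved the optimal membership inference bound for sampled Gaussian mechanisms from one likelihood ratio. The proof shows why adaptivity does not help the adversary. The length of the target's shift can be raised to the sensitivity in a coordinate that nobody reads, and its direction has no effect on the distribution of the likelihood ratio. We assumed that the parameters $(r_t,\sigma_t,q_t)$ are fixed in advance, as in the original theorem. Choosing them adaptively is a different problem, studied by \citet{smith2022} and \citet{tran2026}.

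\appendix

\section{Membership inference under replacement}\label{sec:replace}

\citet[Remark~2]{mahloujifar2022} asked for the tight bound when one record is replaced by another. The answer now follows from \citet[Theorem~3.8]{schuchardt2024} and \citet[Theorem~10]{zhu2022}. We give a direct derivation from the likelihood ratio above. This appendix is not needed for Theorem~\ref{thm:main}.

\begin{theorem}[Replacement]
In the setting of Theorem~\ref{thm:main}, let $Y$ and $Y'$ be the distributions of the transcript on $D\cup\{z'\}$ and $D\cup\{z''\}$. Let $Q^-$ be the image of $Q$ under $w\mapsto-w$. Then $\tv(Y,Y')\le\tv(Q,Q^-)$, and this bound is optimal.
\end{theorem}

\begin{proof}
The density $p_0$ in the proof of Theorem~\ref{thm:main} does not involve the target. Applying that proof to $z'$ and to $z''$ therefore gives two functions $W$ and $W'$ of the same run on $D$. Conditionally on the steps before $t$, each of $W_t$ and $W'_t$ is $\cN(0,\sigma_t^2)$, and for $0\le f\le1$,
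\begin{equation}\label{eq:two}
\E_Yf-\E_{Y'}f=\E_0\big[(\Lambda(W)-\Lambda(W'))f(s)\big]\le\E_0\big(\Lambda(W)-\Lambda(W')\big)_+ .
\end{equation}

We next use the classical Hoeffding--Fr\'echet argument. Let $\alpha,\beta\ge0$, and let $U$ and $U'$ each be $\cN(0,\sigma_t^2)$, with any joint distribution. Then
\begin{align*}
\E\big(\alpha\ell_t(U)-\beta\ell_t(U')\big)_+
&=\int_0^\infty\Pr\big[\alpha\ell_t(U)>c,\ \beta\ell_t(U')\le c\big]\,dc\\
&\le\int_0^\infty\min\big\{\Pr[\alpha\ell_t(U)>c],\ \Pr[\beta\ell_t(U')\le c]\big\}\,dc .
\end{align*}
The last integral depends only on the marginals. If $U'=-U$, the two events are nested, because $\ell_t$ is nondecreasing, and equality holds. So the expectation is largest when $U'=-U$.

Draw $Z\sim P$ independently of the run on $D$, and for $0\le t\le T$ put
\[
H_t=\E\big(\Lambda(W_{\le t},Z_{>t})-\Lambda(W'_{\le t},-Z_{>t})\big)_+ .
\]
Conditioning on the steps before $t$ and on $Z_{>t}$ fixes all factors of the two products except the $t$th, so the previous paragraph gives $H_t\le H_{t-1}$. The right side of \eqref{eq:two} is $H_T$, and
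\[
H_T\le H_0=\E\big(\Lambda(Z)-\Lambda(-Z)\big)_+=\tv(Q,Q^-),
\]
since $Q^-$ has density $\Lambda(-w)$ with respect to $P$.

For optimality, take records in $[-1,1]$, $D=\emptyset$, $z'=1$, $z''=-1$ and $\phi_t(s_{<t},S)=r_t\sum_{z\in S}z$. Then $(Y,Y')=(Q,Q^-)$.
\end{proof}

\end{document}
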